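\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}

\title{Selecting Label Models without Ground Truth When Sources Are No Worse Than Random on Every Latent Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a weak supervision source varies across latent subsets of the data. Socratic learning lets the weights of a label model depend on features, but it cannot confirm without ground truth that the labels improve. We show that label models can be evaluated and selected without finding the subsets, whatever their number or shape. We treat binary labels and rules whose output flips when all votes flip. Suppose that each source is no worse than random given the features and the correctness of the other sources. For a monotone rule, the disagreement between two copies of the votes, each flipped at rate $\eta$, then certifies an upper bound on the true error. This bound is within a factor $O(1/\eta)$ of the rule's error on the flipped votes, and the order of the factor is optimal. If the sources are also independent within subsets and individually weak enough, another score achieves the factor $1+\epsilon$ at rate $N^{-1/2}$ from $N$ unlabeled objects. Finally, for sources that are independent within subsets and have strength between $0$ and $\alpha$, the minimax excess error of choosing among a fixed number of rules, with no flipping, is $\alpha+1/\sqrt{\log N}$ up to a logarithmic factor, uniformly in the number of sources. The last two results are information-theoretic.
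\end{abstract}

\section{Introduction}

Weak supervision builds a training set by combining the votes of heuristics, knowledge bases and crowd workers \cite{ratner}. The usual generative model gives each source one accuracy. Varma et al.\ \cite{varma} pointed out that real data contain \emph{latent subsets} on which accuracies differ. Their method, Socratic learning, selects features that predict where the generative and discriminative models disagree, and lets the accuracies depend on those features. When no labels are available, it stops according to the agreement between the two models.

Their theorem says that the selected features are the ones correlated with the disagreement. It does not say that the new labels are better, and that is hard to establish. The true label is never seen. The features may describe the subsets only in part, so the augmented model is still misspecified. And if every object has its own accuracies, then the accuracies cannot be estimated at all.

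We ask whether one can nevertheless tell which label model is best. The answer is yes, provided that no source is worse than random on any subset. This sign constraint takes the place of a model for the subsets. A rule with nonnegative weights cannot then be confidently wrong on many objects unless it is also unsure on many objects, and being unsure can be observed.

\textbf{Summary of Contributions}
Our results concern binary labels and rules whose output flips when all votes flip. None of them restricts the number or shape of the latent subsets.
\begin{itemize}
\item Under a monotonicity condition that needs no independence, a simple disagreement score certifies the error of every monotone rule (Theorem~\ref{thm:cert}). It selects $K$ of $P$ features and their weights with sample size logarithmic in $P$. The resulting error is within a factor $O(1/\eta)$ of the best error on votes flipped at rate $\eta$, plus a term $\tilde O(1/(\eta N))$ (Corollary~\ref{cor:select}).
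\item For sources that are independent within subsets and individually weak enough, the factor improves to $1+\epsilon$ at rate $N^{-1/2}$ (Theorem~\ref{thm:rel}).
\item For sources that are independent within subsets and individually carry little information, the votes approximately determine the error of \emph{every} rule, with no flipping and no dependence on the number of sources (Theorem~\ref{thm:add}).
\item The factor $1/\eta$ is optimal up to a constant, and the rate that follows from Theorem~\ref{thm:add} is optimal up to a logarithm (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background}

An object has a label $Y\in\{-1,1\}$, a feature vector $X$ with finitely many possible values, and votes $\Lambda\in\{-1,0,1\}^M$, where $0$ is an abstention. We observe $N$ independent copies of $(X,\Lambda)$. The vector $Z=Y\Lambda$ records which votes are correct.

\paragraph{Generative Model}
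The \emph{latent subset model} assumes a hidden variable $U$ such that $Z_1,\dots,Z_M$ are independent given $(X,U)$, with
\begin{equation}\tag{L}
\Pr[Z_j=\pm1\mid X,U]=c_j(1\pm a_j)/2,\qquad c_j,a_j\in[0,1].
\end{equation}
The coverage $c_j$ and the strength $a_j$ are arbitrary functions of $(X,U)$. The variable $U$ may be continuous and may include $Y$. Our first theorem needs only \emph{monotonicity}: for all $j$, $x$ and $z_{-j}$,
\begin{equation}\tag{M}
\Pr[Z_j=1,\ Z_{-j}=z_{-j}\mid X=x]\ \ge\ \Pr[Z_j=-1,\ Z_{-j}=z_{-j}\mid X=x].
\end{equation}
Averaging over $U$ shows that (L) implies (M). Some condition is needed, since $M$ copies of one coin flip look like $M$ perfect sources.

\paragraph{Labeling Rules}
A \emph{rule} is a function $h(x,\lambda)\in[-1,1]$ with $h(x,-\lambda)=-h(x,\lambda)$. It outputs $+1$ with probability $(1+h)/2$, so
\[
\err(h)=\tfrac12\mathbb E[1-Yh(X,\Lambda)]=\tfrac12\mathbb E[1-h(X,Z)].
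\]
A rule is \emph{monotone} if changing a vote from $-1$ to $1$ never decreases it. For $X\in\{-1,1\}^P$, the augmented model of \cite{varma} with features $i_1,\dots,i_K$ labels by
\begin{equation}\label{eq:rule}
h(x,\lambda)=\sign\sum_{j=1}^M\Big(\phi_j+\sum_{k=1}^K W_{kj}x_{i_k}\Big)\lambda_j,\qquad \sign 0=0.
\end{equation}
Let $\cH_K$ contain all such rules, over all choices of $K$ features, in which the coefficient of every $\lambda_j$ is nonnegative for every $x$. These rules are monotone. We never assume that the data follow the augmented model.

\section{Selecting a Label Model}

We first give the selection procedure and its guarantee under (M). We then show how much more is possible under (L).

\subsection{Algorithm}

Fix $\eta\in(0,1/2)$. Let $\Lambda'$ and $\Lambda''$ be obtained from $\Lambda$ by flipping each vote with probability $\eta$, all independently. Define
\[
\err_\eta(h)=\tfrac12\mathbb E[1-Yh(X,\Lambda')],\qquad
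D_\eta(h)=\tfrac12\mathbb E[1-h(X,\Lambda')h(X,\Lambda'')].
\]
The first quantity is the error on perturbed votes. The second is the probability that the two copies receive different labels, and it does not involve $Y$. Algorithm~\ref{alg} minimizes its empirical value.

\begin{algorithm}[htb]
\caption{Selection by perturbed disagreement}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input}: $N$ unlabeled objects, flip rate $\eta$, candidates $\mathcal C\subseteq\cH_K$ (which may depend on the data)
\STATE For each object draw $\Lambda'$, $\Lambda''$ and two fair coins for breaking ties
\STATE Let $\hat D(h)$ be the fraction of objects whose two copies receive different labels from $h$
\STATE Return a minimizer $\hat h$ of $\hat D$ over $\mathcal C$
\end{algorithmic}
\end{algorithm}

\subsection{Disagreement: Certifying the Error}

\begin{theorem}\label{thm:cert}
Under (M), every monotone rule $h$ satisfies
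\[
\err(h)\ \le\ \err_\eta(h)\ \le\ \frac2\eta D_\eta(h)\ \le\ \frac4\eta\err_\eta(h).
\]
\end{theorem}

We sketch the proof here and give all proofs in the appendix. The middle inequality is the substantial one. Averaging $h$ over the flips gives a smooth function $u$. We write $u=\sum_jz_jv_j$ with $v\ge0$ of bounded Euclidean norm, and integrate by parts against the density of $Z$ times a cutoff that selects the errors. The term containing the gradient of the density has a favorable sign by (M). The remaining term is bounded by a multiple of $1-u^2$, which measures the disagreement.

\begin{corollary}\label{cor:select}
Assume (M) and let $r=\big(K\log P+M(K+1)\log(8N+1)+\log(8/\delta)\big)/N$. With probability at least $1-\delta$, every $h\in\cH_K$ satisfies $\err(h)\le\frac4\eta(\hat D(h)+2r)$, and
\[
\err(\hat h)\le\frac{16}{\eta}\inf_{h\in\mathcal C}\err_\eta(h)+\frac{24}{\eta}\,r .
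\]
\end{corollary}

The candidates may be the successive models of Socratic learning, or all of $\cH_K$. The certificate is valid however they were found. It also completes the stopping criterion of \cite{varma}: the error of a discriminative model is at most its disagreement with $h$, which they measure, plus $\err(h)$, which is now bounded.

Theorem~\ref{thm:cert} also shows that a generative model that fits the votes labels well, even if its subsets are wrong. Let $\OPT_\eta$ be the minimum of $\err_\eta$ over all rules.

\begin{corollary}\label{cor:fit}
Suppose that the data and a fitted model both satisfy (M), and that their laws of $(X,\Lambda)$ are within total variation distance $d$. A rule that minimizes the error under the fitted model has true error at most $\frac9\eta(\OPT_\eta+d)$.
\end{corollary}

\subsection{Matching the Best Rule}

To remove the constant factor, we assume (L) and require that no single source carries much information.
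\begin{itemize}
\item The sources are \emph{$\alpha$-weak} if $a_j\le\alpha$ for all $j$ and all objects. Coverages are arbitrary and unknown.
\item The sources are \emph{$\alpha$-diffuse} if each $c_j$ is a known function of $X$ and $c_ja_j^2\le\alpha^2$ always. An example is a crowd in which each worker, however accurate, independently receives each object with probability at most $\alpha^2$.
\end{itemize}
Weak sources become diffuse, with $c_j\in\{0,1\}$, once the abstention pattern is appended to $X$. Neither condition bounds $M$ or the total information in the votes.

A \emph{score} for $h$ is a function $s_h(x,\lambda)$. Given a finite family $\cH$ of rules, let $\hat h$ now minimize the empirical mean of $s_h$, and put $N'=N/\log(2|\cH|/\delta)$.

\begin{theorem}\label{thm:rel}
For all $\epsilon\in(0,1/3]$ and $\eta\in(0,1/2)$ there are $\alpha,B>0$, depending only on $\epsilon$ and $\eta$, such that every monotone rule $h$ has a score with $|s_h|\le B$ and
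\[
|\mathbb E\,s_h(X,\Lambda)-\err_\eta(h)|\le\epsilon\,\err_\eta(h)
\]
for all distributions satisfying (L) with $\alpha$-weak sources. Hence, for a family of monotone rules, with probability at least $1-\delta$,
\[
\err(\hat h)\le(1+3\epsilon)\min_{h\in\cH}\err_\eta(h)+5B/\sqrt{N'} .
\]
\end{theorem}

The next theorem needs neither flipping nor monotone rules.

\begin{theorem}\label{thm:add}
Fix the coverage functions and let $2\le R\le1/\alpha$. Every rule $h$ has a score with $|s_h|\le2e^{4R^2}$ and
\[
|\mathbb E\,s_h(X,\Lambda)-\err(h)|\le14\,\frac{\log R}{R}
\]
for all distributions satisfying (L) with $\alpha$-diffuse sources. Hence, if $\alpha\le1/2$ and $N'$ exceeds an absolute constant, a suitable $R$ gives, with probability at least $1-\delta$,
\[
\err(\hat h)\le\min_{h\in\cH}\err(h)+O\Big(\alpha\log\frac1\alpha+\frac{\log\log N'}{\sqrt{\log N'}}\Big).
\]
The implied constant is absolute.
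\end{theorem}

In particular, if two such distributions have laws of $(X,\Lambda)$ within total variation distance $e^{-5R^2}$, then the errors of every rule under them differ by at most $29\log R/R$.

Both proofs use a version of Liouville's theorem. Suppose two models give the same votes, and let $F$ be the difference of their densities of $Z$. Then $F(z)=-F(-z)$, so $F$ is a signed mixture of products with nonnegative strengths and also of products with nonpositive strengths. Along a nonnegative direction, the first representation bounds a generating function of $F$ on the left half of a complex disk of radius $R$. The second bounds it on the right half. Its derivative at the center is therefore $O(1/R)$. We make this argument stable, sum it over noise levels, and obtain the scores from the minimax theorem.

\section{Examples and Lower Bounds}

\subsection{Teams of Specialists}

Take $K$ teams of $m$ sources that never abstain, and $K$ equally likely types of object, each flagged by one of the $P$ features. On its own type, a team has strengths $a_j\ge0.4$ that vary arbitrarily with $U$. On other types it guesses.

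The density of $Z$ relative to the uniform law is an average of $K$ independent densities with second moments at most $2^m$. So every rule that ignores the features has error at least $\frac12-\frac12\sqrt{2^m/K}$. The rule in $\cH_K$ that polls only the flagged team has $\err_{0.05}\le e^{-m/16}$ by Hoeffding's inequality. Algorithm~\ref{alg} with $\mathcal C=\cH_K$ therefore reaches error $O(e^{-m/16}+r)$, although the augmented model may be misspecified on every type.

\subsection{Limits of Learning without Ground Truth}

A \emph{learner} maps $N$ unlabeled objects to an arbitrary randomized classifier $\hat h$.

\begin{theorem}\label{thm:lower}
The following hold under (L), with no features and no abstentions.
\begin{enumerate}
\item[(a)] There are two distributions, each having a monotone rule with $\err=0$ and $\err_\eta=\eta$, such that for every $N$ every learner has expected error at least $1/4$ under one of them.
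\item[(b)] There is an absolute constant $c>0$ with the following property. For all $\alpha\in(0,1]$ and $N\ge2$ there are two distributions with $\alpha$-weak sources, and a family $\cH$ of two weighted majority votes, such that under one of the distributions any given learner has
\[
\mathbb E\,\err(\hat h)\ge\min_{h\in\cH}\err(h)+c\max\{\alpha,\ 1/\sqrt{\log N}\}.
\]
\end{enumerate}
\end{theorem}

By (a), Corollary~\ref{cor:select} cannot use $\err$ in place of $\err_\eta$, and its factor must be at least $1/(4\eta)$. By (b), Theorem~\ref{thm:add} is tight up to its logarithm, and Theorem~\ref{thm:rel} cannot hold with $\epsilon=0$ and $\eta=0$. With ground truth, choosing between two rules costs only $O(N^{-1/2})$.

\section{Related Work}

Following Dawid and Skene \cite{ds}, guarantees for varying accuracies have relied on a model of the variation. Examples are a scalar task difficulty \cite{ko}, a common ordering of workers and tasks \cite{sbw}, finitely many task types \cite{klc}, and smoothness in an embedding \cite{liger}. Shah et al.\ \cite{sbw} already assume that workers are no worse than random, together with their ordering assumption. Classical identifiability results for latent classes bound the number of classes \cite{amr}. Cui and Xu \cite{cx} prove asymptotic identifiability for latent variable models with flexible latent distributions, and Chen et al.\ \cite{crt} study partial identification under unrestricted dependence. We aim at the error of a rule rather than at parameters, and we allow an arbitrary law for the whole vector of strengths.

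Risk can be estimated without labels from three views that are independent given the label \cite{sl}, and disagreement between two such views bounds the error \cite{dlm}. Latent subsets break this independence. The closest results to Theorem~\ref{thm:cert} bound error by inconsistency under an \emph{assumed} expansion property of the data \cite{bby,wei,lang}. For monotone rules, Theorem~\ref{thm:cert} derives such a bound from (M). We know of no earlier counterpart of Theorems~\ref{thm:rel} and~\ref{thm:add}.

Several tools are borrowed. Lemma~\ref{lem:field} is a standard semigroup calculation on the cube \cite{ivv,od}, and its one-sided use is in the spirit of directed isoperimetric inequalities \cite{kms}. The proof of Theorem~\ref{thm:rel} uses the level-one inequality \cite{od}. Lemma~\ref{lem:stable} adapts Newman's method of dominating a covariance by that of monotone functions \cite{newman}. The passage from stability to estimators follows \cite{dl,pw}. The priors in Theorem~\ref{thm:lower}(b) follow the lower bounds for estimating an absolute value in Gaussian noise \cite{lns,cl}.

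\section{Conclusion}

Label models can be compared without recovering the latent subsets, as long as the sources are no worse than random on each of them. Under (M), a disagreement score gives a constant-factor guarantee against perturbed votes. Under (L) with diffuse sources, the best rule can be matched up to a floor of about $\alpha$, and the rate is necessarily logarithmic.

The results have limits. Sources that vote for only one class will typically violate (M). The score $\hat D$ is cheap to evaluate, but we give no efficient way to minimize it over all of $\cH_K$. The scores in Theorems~\ref{thm:rel} and~\ref{thm:add} solve linear programs of exponential size, and their constants are far from practical. In Theorem~\ref{thm:rel}, our $\alpha$ is exponentially small and our $B$ is doubly exponential in a power of $1/(\epsilon\eta)$.

\appendix
\section{Proof of the Disagreement Bound}

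\paragraph{Notation}
Given coverages $c_j$, let $\gamma$ be the product law with $\gamma_j(\pm1)=c_j/2$ and $\gamma_j(0)=1-c_j$. The symbols $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\gamma$, and $\E_j$ averages over coordinate $j$. Write $\bar F(z)=F(-z)$. The operator
\[
T_t=\prod_j\big(\E_j+t(I-\E_j)\big)
\]
keeps each coordinate with probability $t$ and resamples it otherwise. It is self-adjoint, has spectrum in $[0,1]$, contracts every $L^p$ norm, and commutes with $F\mapsto\bar F$.

When all $c_j=1$, the law $\gamma$ is uniform on the cube and $T_{1-2\eta}$ flips at rate $\eta$. We then identify functions with their multilinear extensions, so that $T_th(z)=h(tz)$ and $\partial_jF=\frac12(F|_{z_j=1}-F|_{z_j=-1})$. Norms of vectors such as $|\nabla F|$ are Euclidean.

\begin{lemma}\label{lem:field}
Let $h$ be odd and increasing on the cube, with $|h|\le1$. For $\rho\in(0,1)$ put $u=T_\rho h$, $\beta=\rho^2/(1-\rho^2)$ and $v_j(z)=\int_0^\rho(\partial_jh)(tz)\,dt$. Then $v_j$ is nonnegative, even and independent of $z_j$, and
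\[
u=\sum_jz_jv_j,\qquad|v|\le\arcsin\rho,\qquad|\nabla u|^2\le\beta(1-u^2).
\]
\end{lemma}

\begin{proof}
The properties of $v_j$ are inherited from $\partial_jh$. The identity follows by integrating $\frac d{dt}h(tz)$ and using $h(0)=0$. Let $y$ have independent $\pm1$ coordinates with mean $tz$. The variables $(y_j-tz_j)/\sqrt{1-t^2}$ are centered and orthonormal, and
\begin{equation}\label{eq:level}
\mathbb E[h(y)(y_j-tz_j)]=(1-t^2)(\partial_jh)(tz).
\end{equation}
Bessel's inequality gives $(1-t^2)|(\nabla h)(tz)|^2\le1-h(tz)^2$. Integrating the square root bounds $|v|$. Taking $t=\rho$ bounds $\nabla u(z)=\rho(\nabla h)(\rho z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Condition on $X$ and on the abstention pattern. By (M), the remaining coordinates of $Z$ have an increasing density $G$ on a cube. With $\rho=1-2\eta$, the conditional quantities are
\[
\err=\tfrac12\E[G(1-h)],\qquad\err_\eta=\tfrac12\E[G(1-u)],\qquad D_\eta=\tfrac12\E[G(1-u^2)].
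\]
It suffices to prove the inequalities for these. The last one follows from $1-u^2\le2(1-u)$. For the first, note that $\E[Fz_jw]=\E[w\,\partial_jF]$ whenever $w$ is independent of $z_j$. Hence
\[
\E[G(h-u)]=\sum_j\int_\rho^1\E[\partial_jG(z)\,(\partial_jh)(tz)]\,dt\ge0 .
\]

For the middle inequality let $\psi(s)=(1-s)^2(2+s)/4$. On $[-1,1]$,
\begin{equation}\label{eq:psi}
\psi\ge0,\qquad\psi'(s)=-\tfrac34(1-s^2),\qquad
\tfrac12(1-s)+s\psi(s)=\tfrac14(1-s^2)(2-s^2)\le\tfrac12(1-s^2).
\end{equation}
Put $\Psi=\psi(u)$, and let superscripts $\pm$ denote the restrictions to $z_j=\pm1$. Since $G^+\ge G^-$ and $\Psi^+\ge0$,
\[
\partial_j(G\Psi)\ge\tfrac12G^-(\Psi^+-\Psi^-)\ge-G\,|\partial_j\Psi| .
\]
Lemma~\ref{lem:field} now gives
\begin{equation}\label{eq:hardy}
-\E[G\Psi u]=-\sum_j\E[v_j\,\partial_j(G\Psi)]\le\arcsin\rho\;\E\big[G\,|\nabla\Psi|\big].
\end{equation}
Flipping $z_j$ moves $u$ across an interval of length $2\partial_ju$. The average of $1-s^2$ on that interval is at most $1-u^2+2\partial_ju$. Thus $|\partial_j\Psi|\le\frac34\partial_ju\,(1-u^2+2\partial_ju)$, and
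\[
|\nabla\Psi|\le\tfrac34\big((1-u^2)|\nabla u|+2|\nabla u|^2\big)\le\tfrac34(\sqrt\beta+2\beta)(1-u^2).
\]
Combine this with \eqref{eq:psi}, \eqref{eq:hardy} and $\arcsin\rho\le\min(\sqrt\beta,\pi/2)$ to obtain
\[
\err_\eta\le\Big(1+\tfrac32(1+\pi)\beta\Big)D_\eta\le\frac{1+6\rho^2}{1-\rho^2}D_\eta\le\frac4{1-\rho}D_\eta=\frac2\eta D_\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
We use the relative deviation bounds of Vapnik and Chervonenkis \cite[Theorem 5.1]{bbl}. Suppose a class of $\{0,1\}$-valued losses has at most $\Gamma$ patterns on any $2N$ points, and let $r=\log(8\Gamma/\delta)/N$. With probability at least $1-\delta$, all true and empirical means satisfy $D-\hat D\le2\sqrt{rD}$ and $\hat D-D\le2\sqrt{r\hat D}$. These imply $D\le2\hat D+4r$ and $\hat D\le2D+4r$.

For fixed features, our losses on $2N$ objects are determined by the signs of $4N$ linear forms in $M(K+1)$ variables. Counting the faces of the arrangement gives $\Gamma\le P^K(8N+1)^{M(K+1)}$. The first claim now follows from Theorem~\ref{thm:cert}. The second follows from $\hat D(\hat h)\le\hat D(h)\le4\err_\eta(h)+4r$ for $h\in\mathcal C$.
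\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fit}]
The minimum $\OPT_\eta$ is attained by $h^*=\sign(T_\rho G-T_\rho\bar G)$, which is monotone. Let primes refer to the fitted model, and let $\hat h$ be its optimal rule. Applying Theorem~\ref{thm:cert} to both distributions gives
\[
e:=\err'(h^*)\le\tfrac2\eta D'_\eta(h^*)\le\tfrac2\eta(2\,\OPT_\eta+d).
\]
The function $\frac12|\hat h-h^*|$ takes the same value at $\Lambda$ and at $Z$. Its mean under the fitted model is at most $\err'(\hat h)+\err'(h^*)\le2e$, so its true mean is at most $2e+d$. Therefore $\err(\hat h)\le\OPT_\eta+2e+d\le\frac9\eta(\OPT_\eta+d)$.
\end{proof}

\section{Proofs for Independent Sources}

Fix coverages $c_j$ and $R\ge2$. Let
\[
\cA=\{a\in[0,1]^M:\ c_ja_j^2\le R^{-2}\text{ for all }j\},\qquad L_a(z)=\prod_j(1+a_jz_j),
\]
and let $\E_a$ denote expectation under $L_a\gamma$. For a finite signed measure $\mu$ on $\cA$, define
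\[
F=\int L_a\,d\mu,\qquad G=\int L_a\,d|\mu|,\qquad\Delta=\|F+\bar F\|_1,\qquad f=\operatorname{median}(F,-\bar F,0).
\]
Then $|F|\le G$, the function $f$ is odd, and
\begin{equation}\label{eq:f}
|F-f|\le\min\big(G,\ |F+\bar F|\big).
\end{equation}

\begin{lemma}\label{lem:dual}
Let $k$ and $e\ge0$ be functions with $\langle F,k\rangle\le\langle G,e\rangle+B\Delta$ for all $\mu$. Then there is an even $g$ with $|g|\le2B$ and $|\E_a[k-g]|\le\E_a[e]$ for all $a\in\cA$.
\end{lemma}

\begin{proof}
Since $L_a$ is multi-affine in $a$, it suffices to treat the vertices of the box $\cA$. Consider the game in which one player picks an even $g$ with $|g|\le2B$, and the other picks a distribution $\pi$ over vertices $a$ and signs $\sigma$. The payoff is the mean of $\sigma\E_a[k-g]-\E_a[e]$. Given $\pi$, set $\mu(a)=\pi(a,+)-\pi(a,-)$ and $g=2B\sign(F+\bar F)$. The payoff is then at most $\langle F,k\rangle-B\Delta-\langle G,e\rangle\le0$. By the minimax theorem, a single $g$ works against every $\pi$.
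\end{proof}

\begin{lemma}\label{lem:liouville}
Let $S\subseteq[M]$ and $\omega=\omega(z_S)\in[0,2]$. For $j\notin S$ let $\xi_j=\xi_j(z_S,z_j)$ be real, with $\E[\xi_j\mid z_S]=0$ and $\sum_j\E[\xi_j^2\mid z_S]\le\omega^2$. Then
\[
\Big|\Big\langle f,\sum_{j\notin S}\xi_j\Big\rangle\Big|\le\frac6R\langle G+\bar G,\omega\rangle+4e^{2R^2}\Delta .
\]
\end{lemma}

\begin{proof}
For each $z_S$, split the indices by the sign of $\E[\xi_jz_j\mid z_S]$. It suffices to prove half the bound when all these numbers are nonnegative. Put $\tilde\xi_j=\xi_j/\omega$, or $0$ where $\omega=0$, and let $\sigma_j^2=\E[\tilde\xi_j^2\mid z_S]$, so that $\sum_j\sigma_j^2\le1$. For complex $\zeta$ define
\[
\Pi_\zeta=\prod_{j\notin S}(1+\zeta\tilde\xi_j),\qquad\Phi(\zeta)=\E[f\omega\Pi_\zeta].
\]
Then $\Phi$ is a polynomial and $\Phi'(0)=\langle f,\sum_j\xi_j\rangle$.

Under $\E_a$ and given $z_S$, the $\tilde\xi_j$ are independent. The mean of $\tilde\xi_j$ is $a_j\E[\tilde\xi_jz_j\mid z_S]$, which lies in $[0,\sigma_j/R]$ by Cauchy--Schwarz. Its second moment is at most $2\sigma_j^2$. So for $|\zeta|\le R$ with $\operatorname{Re}\zeta\le0$,
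\[
\big|\E_a[\Pi_\zeta\mid z_S]\big|^2\le\prod_j(1+\sigma_j^2)\le e,\qquad
\E_a[|\Pi_\zeta|^2\mid z_S]\le\prod_j(1+2R^2\sigma_j^2)\le e^{2R^2}.
\]
Using \eqref{eq:f} and $|\Pi_\zeta|\le e^{2R^2}+e^{-2R^2}|\Pi_\zeta|^2$, we get
\[
|\Phi(\zeta)|\le|\E[F\omega\Pi_\zeta]|+\E\big[|F-f|\,\omega\,|\Pi_\zeta|\big]\le(\sqrt e+1)\langle G,\omega\rangle+2e^{2R^2}\Delta .
\]
For $\operatorname{Re}\zeta\ge0$, use $f=-\bar f$ and $\bar L_a=L_{-a}$. The means change sign, so the same bound holds with $\bar G$ in place of $G$. Hence $|\Phi|\le3\langle G+\bar G,\omega\rangle+2e^{2R^2}\Delta$ on the whole disk $|\zeta|\le R$. Cauchy's estimate for $\Phi'(0)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:stable}
If $|\mu|(\cA)\le1$ and $\Delta\le\tau^2$ for some $\tau\in(0,1]$, then for $\rho\in(0,1)$,
\[
\|F-T_\rho F\|_1\le4\tau+\sqrt{2\tau+\log(1/\rho)} .
\]
\end{lemma}

\begin{proof}
For $a,a'\in\cA$ write $q_j=c_ja_ja_j'\in[0,1]$. Since $\langle L_a,\bar L_{a'}\rangle=\prod_j(1-q_j)$, we have $\langle G,\bar G\rangle\le1$. Let $Q$ be $F$ clipped to $[-1/\tau,1/\tau]$. Then $\|Q+\bar Q\|_1\le\tau^2$, and
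\[
\|F-Q\|_1\le\E[|F|\mathbf 1_{G>1/\tau}]\le\Delta+\E[\bar G\mathbf 1_{G>1/\tau}]\le2\tau .
\]
Because $0\preceq I-T_\rho\preceq I$ and $|(I-T_\rho)Q|\le2/\tau$,
\[
\|Q-T_\rho Q\|_2^2\le\langle Q,(I-T_\rho)Q\rangle\le2\tau+|\langle Q,(I-T_\rho)\bar Q\rangle| .
\]
Let $y\sim\gamma$, and obtain $y'$ by resampling each coordinate of $y$ with probability $1-t$. Differentiating the product that defines $T_t$ gives
\[
\frac d{dt}\langle Q,T_t\bar Q\rangle=\sum_j\mathbb E\,\operatorname{Cov}_{w\sim\gamma_j}\big(Q(y_{-j},w),\ \bar Q(y'_{-j},w)\big).
\]
The function $F(y_{-j},w)$ is affine in $w$, with slope at most $G_j(y)=\int a_j\prod_{i\ne j}(1+a_iy_i)\,d|\mu|$ in absolute value. Clipping does not increase variance, so the $j$th covariance is at most $c_jG_j(y)G_j(-y')$ in absolute value. Therefore
\[
\Big|\frac d{dt}\langle Q,T_t\bar Q\rangle\Big|\le\iint\sum_jq_j\prod_{i\ne j}(1-tq_i)\,d|\mu|(a)\,d|\mu|(a')\le\frac1t .
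\]
The last step holds because $t$ times the integrand is the probability that exactly one of some independent events, with probabilities $tq_j$, occurs. Integrate from $\rho$ to $1$, and use $\|F-T_\rho F\|_1\le2\|F-Q\|_1+\|Q-T_\rho Q\|_2$.
\end{proof}

Below, $S\sim t$ means that $S$ contains each index independently with probability $t$. Thus $T_tk=\mathbb E_{S\sim t}\,\E[k\mid z_S]$.

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Fix $x$, and with it the coverages. Suppose $|\mu|(\cA)=1$ and $\Delta\le e^{-4R^2}$. Put $\rho=1-R^{-2}$, $k=\sign(T_\rho f)$ and $k_S=\E[k\mid z_S]$. Differentiating the law of $S$ gives
\[
\frac d{dt}T_tk=\frac1{1-t}\,\mathbb E_{S\sim t}\sum_{j\notin S}(k_{S\cup\{j\}}-k_S).
\]
Given $z_S$, the summands are orthogonal projections of $k-k_S$, so their variances sum to at most $1$. Lemma~\ref{lem:liouville} with $\omega=1$ bounds the inner product of their sum with $f$ by $12/R+4e^{-2R^2}\le12.1/R$. Since $\E f=0$,
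\[
\|T_\rho f\|_1=\langle f,T_\rho k\rangle\le\frac{12.1}R\int_0^\rho\frac{dt}{1-t}=24.2\,\frac{\log R}R .
\]
Lemma~\ref{lem:stable} with $\tau=e^{-2R^2}$ gives $\|F-T_\rho F\|_1\le4\tau+\sqrt2/R$. Also $\|T_\rho(F-f)\|_1\le\Delta$. Adding the three bounds, $\|F\|_1\le27\log R/R$.

If instead $\Delta>e^{-4R^2}$, then $\|F\|_1\le1\le e^{4R^2}\Delta$. By homogeneity, for every $\mu$,
\[
\langle F,h\rangle\le\|F\|_1\le27\,\frac{\log R}R\,\E G+e^{4R^2}\Delta .
\]
Lemma~\ref{lem:dual} yields an even $g$ with $|g|\le2e^{4R^2}$ and $|\E_a[h-g]|\le27\log R/R$ on $\cA$. Set $s_h=(1-g)/2$. Evenness gives $s_h(X,\Lambda)=s_h(X,Z)$. Given $(X,U)$, the law of $Z$ is $L_a\gamma$ for some $a\in\cA$, so averaging proves the first claim.

By Hoeffding's inequality, with probability at least $1-\delta$ all empirical scores are within $2e^{4R^2}\sqrt{2/N'}$ of their means. Taking $R=\min(1/\alpha,\frac14\sqrt{\log N'})$ proves the second claim.
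\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rel}]
Condition on $X$ and the abstention pattern, so that we work on a cube. Put
\[
\rho=\sqrt{1-2\eta},\qquad\kappa=\frac{1+\rho}{1-\rho},\qquad\theta=\frac{\epsilon}{8\kappa^3},\qquad A=e^{(1+1/\theta)^2},\qquad R=\frac{48\kappa A}\epsilon,\qquad\alpha=\frac1R .
\]
Take $u$ and $v$ from Lemma~\ref{lem:field}. Then $|v|\le2$ and $T_\rho u=T_{1-2\eta}h$. Let $\Omega=\langle G,1-T_\rho u\rangle$. We will show that for all $\mu$,
\begin{equation}\label{eq:rel}
|\langle F,T_\rho u\rangle|\le\epsilon\,\Omega+(5+4\kappa e^{2R^2})\Delta .
\end{equation}

\emph{A slow cutoff.} Let $p=(1+u)/2\in(0,1)$ and $\ell=\sqrt{\log(1/p)}$. Flipping one coordinate changes $p$ and $1-p$ by a factor of at most $\kappa$. Let $y$ be as in \eqref{eq:level} with $t=\rho$. For a unit vector $b$, the sum $V=\sum_jb_j(y_j-\rho z_j)$ satisfies $\mathbb Ee^{sV}\le e^{s^2/2}$. Jensen's inequality under the weight $(1+h(y))/(2p)$ then gives $\mathbb E[\frac12(1+h(y))V]\le\sqrt2\,p\ell$. By \eqref{eq:level},
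\[
|\nabla p|\le\frac{\sqrt2\rho}{1-\rho^2}\,p\ell\le\kappa p\ell .
\]
At a neighboring point with values $p'$ and $\ell'$, we have $|\ell'-\ell|\le|\log(p'/p)|/\ell\le\kappa|p'-p|/(p\ell)$. Hence $|\nabla\ell|\le\kappa^2$.

Define $\psi=\min(1,\theta(\ell-1)_+)$ and $\chi=1-\psi-\bar\psi$. The function $\psi$ vanishes unless $u<0$, so $\chi$ is even and takes values in $[0,1]$. If $\nabla\psi\ne0$ at a point, then $u<0$ there or at a neighbor, so $1-u\ge1/\kappa$. If $\chi>0$, then $\bar\psi<1$, so $1-p>1/A$. Therefore
\begin{equation}\label{eq:cut}
|\nabla\psi|\le\theta\kappa^2,\qquad|\nabla\psi|\le\theta\kappa^3(1-u),\qquad\chi\le A(1-u).
\end{equation}
Split $u=\sum_jz_jv_j$ as $u=k-\bar k+k_0$, where
\[
k=\sum_jz_jv_j\E_j\psi=\psi u-v\cdot\nabla\psi,\qquad k_0=\sum_jz_jv_j\E_j\chi .
\]

\emph{Confident points.} By \eqref{eq:cut} and $\psi u\le0$, we have $|k|\le2$ and $k\le\frac\epsilon4(1-u)$. For every $a\in\cA$,
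\[
\E_a[T_\rho k]=\sum_j\rho a_j\,\E_{\rho a}[v_j\E_j\psi]\ge0 .
\]
Hence $|\langle F,T_\rho k\rangle|\le\langle G,T_\rho k\rangle\le\frac\epsilon4\Omega$. Since $f$ is odd and $\|F-f\|_1\le\Delta$,
\[
|\langle f,T_\rho(k-\bar k)\rangle|=2|\langle f,T_\rho k\rangle|\le\tfrac\epsilon2\Omega+4\Delta .
\]

\emph{Unsure points.} Since $\mathbb E_{S\sim\rho}\big[\mathbf 1_{j\notin S}\,\E[\chi v_j\mid z_S]\big]=(1-\rho)T_\rho\E_j(\chi v_j)$, we have
\[
T_\rho k_0=\frac\rho{1-\rho}\,\mathbb E_{S\sim\rho}\sum_{j\notin S}z_j\,\E[\chi v_j\mid z_S].
\]
Lemma~\ref{lem:liouville} applies to the inner sum with $\omega=2\E[\chi\mid z_S]$, whose mean over $S$ is $2T_\rho\chi$. By evenness and \eqref{eq:cut}, $\langle G+\bar G,T_\rho\chi\rangle\le2A\Omega$. So
\[
|\langle f,T_\rho k_0\rangle|\le\kappa\Big(\frac{24A}R\,\Omega+4e^{2R^2}\Delta\Big)=\tfrac\epsilon2\Omega+4\kappa e^{2R^2}\Delta .
\]
Adding the two parts and $|\langle F-f,T_\rho u\rangle|\le\Delta$ proves \eqref{eq:rel}.

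Lemma~\ref{lem:dual} now gives an even $g$, bounded in terms of $\epsilon$ and $\eta$, with $|\E_a[T_\rho u-g]|\le\epsilon\,\E_a[1-T_\rho u]$ on $\cA$. Set $s_h=(1-g)/2$ and average as in the previous proof. For the last claim, Theorem~\ref{thm:cert} and Hoeffding's inequality give
\[
(1-\epsilon)\err(\hat h)\le(1-\epsilon)\err_\eta(\hat h)\le(1+\epsilon)\min_{h\in\cH}\err_\eta(h)+2B\sqrt{2/N'}.\qedhere
\]
\end{proof}

\section{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Y$ be uniform and independent of $Z$. Replacing a classifier by its odd part then leaves its error unchanged, so we consider only rules.

Take two sources with strengths $(\alpha,0)$ or $(0,\alpha)$. The votes are uniform in both cases. The correlations $\mathbb E[Yh]$ in the two cases sum to $\alpha\E[h\cdot(z_1+z_2)]\le\alpha$, while following the informative source gives correlation $\alpha$. So every learner has excess error at least $\alpha/4$ in one case. This proves the first term in (b). With $\alpha=1$ it proves (a).

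\emph{Two priors.} Choose an even real Schwartz function $w$ with $\int|w|=2$, whose Fourier transform $\hat w$ is nonnegative and supported on $1\le|t|\le2$. Since $\int w=0$, its positive and negative parts $w_\pm$ are even probability densities. Let $m_\pm=\int|\vartheta|w_\pm(\vartheta)\,d\vartheta$. From $|\vartheta|=\frac2\pi\int_0^\infty(1-\cos t\vartheta)t^{-2}dt$ we get
\[
m_+-m_-=-\frac2\pi\int_0^\infty\hat w(t)t^{-2}\,dt\ne0 .
\]
Let $R=C\sqrt{\log N}$ for a large constant $C$, and take two groups of $n$ sources. Each object picks one group at random. The other group guesses, and the chosen group has common strength $a=\min(\alpha,|\vartheta|/(R\sqrt n))$. In the first distribution, $\vartheta\sim w_+$ when group 1 is chosen and $\vartheta\sim w_-$ when group 2 is chosen. The second distribution swaps $w_+$ and $w_-$. Write $s_i$ for the sum of the coordinates in group $i$, divided by $\sqrt n$.

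\emph{The votes are nearly identical.} The $L^1$ distance between the two laws of $\Lambda$ is at most $\|\int L^\vartheta w(\vartheta)\,d\vartheta\|_1$, where $L^\vartheta$ is the density of group 1 with signed strength $a\sign\vartheta$. For fixed $\vartheta$ and $b=\vartheta/R$, the functions $L^\vartheta$ and $e^{bs_1-b^2/2}$ have $L^1$ norm at most $1$. Their squared $L^2$ norms and their inner product all tend to $e^{b^2}$ as $n\to\infty$, so their difference tends to $0$. By dominated convergence and the central limit theorem, the bound tends to $\|w_R*\varphi\|_{L^1(\mathbb R)}$. Here $w_R(b)=Rw(Rb)$ and $\varphi$ is the standard normal density.

The Fourier transform of $w_R*\varphi$ is $\hat w(t/R)e^{-t^2/2}$, supported on $|t|\ge R$. By Cauchy--Schwarz and Plancherel, the $L^1$ norm is at most the sum of the $L^2$ norms of this transform and its derivative, which is $O(e^{-R^2/4})$. So for large $C$ and then large $n$, the laws of $N$ samples are within total variation distance $R^{-2}$.

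\emph{No rule is good for both.} Suppose group $i$ is chosen, with strength $a=b/\sqrt n$. Every rule satisfies $|\E_ah-b\,\E[hs_i]|\le2b^2$. For $b\le1$ this follows from $\|L_a-1-bs_i\|_2^2\le e^{b^2}-1-b^2\le b^4$. For $b>1$ the left side is at most $1+b$. Hence, for large $n$ and uniformly in $h$, the correlation under the first distribution is
\[
\frac1{2R}\,\E\big[h\cdot(m_+s_1+m_-s_2)\big]+O(R^{-2}),
\]
and under the second it is the same with $m_+$ and $m_-$ swapped. Let $\cH$ consist of the signs of these two linear forms. By the central limit theorem, each attains
\[
\frac1{2R}\sqrt{\frac2\pi}\,\sqrt{m_+^2+m_-^2}+O(R^{-2})
\]
under its own distribution. Averaged over the two distributions, any one rule attains at most
\[
\frac{m_++m_-}{4R}\,\E|s_1+s_2|+O(R^{-2})=\frac1{2R}\sqrt{\frac2\pi}\;\frac{m_++m_-}{\sqrt2}+O(R^{-2}).
\]
The same bound holds for a learner, because its two input laws are within $R^{-2}$. Since $m_+\ne m_-$, the gap is $\Omega(1/R)$ once $C$ is large. This proves the second term in (b).
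\end{proof}

\end{document}
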